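# A sharp tolerance threshold and an o(1/k) last-iterate rate for the proximal stochastic gradient method with line search and sample variance test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prox-LISA minimizes a regularized finite sum by choosing the mini batch with a sample variance test and the steplength with a line search on the same mini batch. Its convex convergence theory assumes unbiased gradients, a bound on the true variance, steplengths below the reciprocal of the Lipschitz constant and, for tolerances $\varepsilon_k=k^{-p}$, an exponent $p>2$. We analyse the algorithm as it is run, with an arbitrary maximal steplength. We prove that the iterates converge almost surely to a solution and that the expected optimality gap of the last iterate is $o(1/k)$. If the solution set is bounded, $\varepsilon_k\to0$ is enough. In general $\varepsilon_k=\mathcal O(1/k)$ is enough, and this exponent is sharp: for every $p<1$ we construct a problem on which the objective values diverge. For interpolating problems no condition on $\varepsilon_k$ is needed, so the rate also holds for stochastic line search with a constant mini batch size.

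**Keywords:** Stochastic proximal methods, Line search, Adaptive sampling, Last iterate

## 1 Introduction

We study the regularized empirical risk minimization problem

$$\min_{x\in\mathbb R^d}P(x):=F(x)+R(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

where the $f_i$ are smooth and convex and $R$ is convex. The Prox-LISA algorithm of Franchini, Porta, Ruggiero and Trombini [7] takes proximal gradient steps on random mini batches. It enlarges the mini batch until a sample variance falls below a tolerance $\varepsilon_k$, and then backtracks on the objective of that mini batch.

Theorems 3 and 4 of [7] give almost sure (a.s.) convergence of the iterates and an $\mathcal O(1/k)$ rate in expectation. They concern an idealized scheme with unbiased gradients, true variance at most $\varepsilon_k$, and descent in expectation. Their original hypothesis $\varepsilon_k\to0$ was replaced by $\sum_k\sqrt{\varepsilon_k}<\infty$ in the correction [8]. The descent condition is verified only for steplengths below the reciprocal of the Lipschitz constant of $\nabla F$, and the last-iterate rate also uses $\sum_kk\varepsilon_k<\infty$.

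The recent variant in [5] retains a steplength restriction and summable variances, and its theory gives stationarity of limit points. Other proximal stochastic line searches are analysed with large or growing samples [1, 16]. Analyses of adaptive sampling usually replace the sample test by an exact one [6, 17]. Jastrzębski [9] discusses the selection bias that this ignores, and avoids it by changing the sampling rule. Faster rates are available for different, accelerated algorithms [10].

For interpolating problems the mini batch need not grow, and the last iterate becomes the main difficulty. Stochastic line search has an $\mathcal O(1/k)$ rate for the averaged iterate [15]. For the last iterate with a constant steplength and $R=0$, Schliserman and Koren [13] improved the bounds of [2] to $\mathcal O(\log^3k/k)$. Their proof couples trajectories through the nonexpansiveness of the update, which a line search destroys.

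**Contributions.** We prove a.s. convergence of the iterates and an expected last-iterate rate $o(1/k)$ for Prox-LISA itself. We assume no unbiasedness, no bound on the true variance, no descent condition and no relation between the steplengths and the Lipschitz constant. For $\varepsilon_k=k^{-p}$, the requirement $p>2$ becomes $p>0$ when the solution set is bounded and $p\ge1$ in general. A counterexample shows that $p\ge1$ cannot be weakened. For interpolating finite sums we obtain what is, to our knowledge, the first $\mathcal O(1/k)$ last-iterate bound for stochastic line search under convexity alone.

Three ideas in the proofs have precedents. Comparing the last iterate with earlier ones is due to Shamir and Zhang [14]. Beretta et al. [4] use the dimension to bound the number of objective levels that the subgradient method can climb; we use a different geometric lemma and multiplicative levels. The observation that a test which stops failing must hold for every mini batch appears in work on additional sampling [11].

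Section 2 states the results and Section 3 discusses the choice of parameters. The proofs are in the Appendix.

## 2 Convergence of Prox-LISA

**Assumption 1.**

(i) $R:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.

(ii) Each $f_i:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient.

(iii) $X^*=\operatorname{argmin}P$ is nonempty.

Write $\Delta(x)=P(x)-\min P$. For nonempty $S\subseteq\{1,\dots,N\}$ put $f_S=|S|^{-1}\sum_{i\in S}f_i$ and $P_S=f_S+R$.

**Definition 1.** The gradient spread at $x$ is $\sigma(x)=\max_{i,j}\|\nabla f_i(x)-\nabla f_j(x)\|$. It has a constant value $\sigma_*$ on $X^*$ (Lemma 3). Problem (1) is *interpolating* if $\sigma_*=0$.

### 2.1 The algorithm

**Algorithm 1 (Prox-LISA [7]).** Choose $x_0\in\operatorname{dom}R$, a size $2\le n<N$, $\beta\in(0,1)$, $0<\alpha_{\min}\le\alpha_{\max}$ and tolerances $\varepsilon_k>0$. For $k=0,1,\dots$:

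*Step 1.* Draw a fresh, uniformly distributed subset $S$ of size $n$. The test *fails* if $n<N$ and
$$V_S(x_k):=\frac1{n(n-1)}\sum_{i\in S}\|\nabla f_i(x_k)-\nabla f_S(x_k)\|^2>\varepsilon_k .$$
In that case replace $n$ by $\min\{N,\max\{\lceil nV_S(x_k)/\varepsilon_k\rceil,n+1\}\}$ and repeat Step 1. Otherwise set $S_k=S$.

*Step 2.* Choose a trial steplength $\alpha\in[\alpha_{\min},\alpha_{\max}]$.

*Step 3.* With $x=x_k$, multiply $\alpha$ by $\beta$ as often as needed for $x^+=\operatorname{prox}_{\alpha R}(x-\alpha\nabla f_S(x))$ to satisfy
$$f_S(x^+)\le f_S(x)+\nabla f_S(x)^T(x^+-x)+\frac1{2\alpha}\|x^+-x\|^2.\tag{2}$$

*Step 4.* Set $x_{k+1}=x^+$ and keep the current $n$.

The trial steplength may be any function of the draws made so far, including $S_k$. Since (2) holds for $\alpha\le1/L$, every accepted steplength lies in $[a,b]$, where
$$a=\min\{\alpha_{\min},\beta/L\},\qquad b=\alpha_{\max}.$$

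We begin with interpolating problems.

**Theorem 1.** *Let Assumption 1 hold and $\sigma_*=0$. There is a constant $C$, depending only on $d,N,L,a,b$, such that for arbitrary tolerances, all $k\ge1$ and all $t\ge0$,*
$$\mathbb P\left(\Delta(x_k)>\frac{C(1+t)\operatorname{dist}(x_0,X^*)^2}{k}\right)\le e^{-t}.$$
*The same holds if the test is omitted and $n\ge1$ is constant.*

The remaining problems require a condition on the tolerances.

**Assumption 2.** We have $\varepsilon_k\to0$, and at least one of the following holds.

(a) There is $H$ such that $\operatorname{dist}(x,X^*)\le H(1+\Delta(x))$ for all $x\in\operatorname{dom}R$.

(b) $\sum_{j<k}\sqrt{\varepsilon_j}=\mathcal O(\sqrt k)$.

Condition (a) holds whenever $X^*$ is bounded (Lemma 3). Condition (b) holds if $\varepsilon_k=\mathcal O(1/k)$ and, by the Cauchy–Schwarz inequality, if $\sum_k\varepsilon_k<\infty$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and $\sigma_*>0$. Let $T$ be the first $k$ with $|S_k|=N$. Then there are $C,c>0$ such that $\mathbb P(T\ge k)\le Ce^{-c\sqrt k}$ for all $k$.*

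These two cases lead to the main result.

**Theorem 3.** *Let Assumption 1 hold, and suppose that Assumption 2 holds or that $\sigma_*=0$. Then, for every choice of $\beta,\alpha_{\min},\alpha_{\max}$ and of the trial steplengths:*

*i) $x_k$ converges a.s. to a solution of (1);*

*ii) $\sum_k\mathbb E\,\Delta(x_k)<\infty$, and hence $\mathbb E\,\Delta\big(\frac1{K+1}\sum_{k=0}^Kx_k\big)=\mathcal O(1/K)$;*

*iii) $(\mathbb E\,\Delta(x_k)^q)^{1/q}=o(1/k)$ for every $q\ge1$, and in particular*
$$\mathbb E\big(P(x_k)-\min P\big)=o(1/k);$$

*iv) $\Delta(x_k)=o(\log k/k)$ a.s.*

*If $\sigma_*=0$, the same holds without the test, for any constant $n\ge1$.*

**Remark 1.** The exponent in iii) cannot be improved even for deterministic gradient descent [12], which is the case of identical $f_i$.

The last theorem shows that the exponent in $\varepsilon_k=\mathcal O(1/k)$ is optimal as well.

**Theorem 4.** *For every $p\in(0,1)$ there are a problem with $d=4$ and $N=3$ satisfying Assumption 1, and a factor $\beta\in(0,1)$, with the following property. Let $\inf_k(k+1)^p\varepsilon_k>0$ and $\eta>0$. Run Algorithm 1 with initial size $2$ and all trial steplengths equal to $1$. Then, for a suitable $x_0$, with probability at least $1-\eta$ no test fails, $\|x_k\|\to\infty$ and $P(x_k)\to\infty$.*

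## 3 Practical consequences

### 3.1 Step 1: the tolerances

With nonnegative losses and an $\ell_1$ penalty, as in the experiments of [7], $X^*$ is bounded and every vanishing sequence of tolerances is admissible. If nothing is known about $X^*$, then $\varepsilon_k=\varepsilon_0/(k+1)$ is the slowest power law that is always safe.

Theorem 2 also shows a limitation of the method. Without interpolation, it eventually uses the whole data set.

### 3.2 Steps 2 and 3: the steplength

No estimate of $L$ is needed. The results cover a constant trial steplength, the warm start $\min\{\alpha_0,\alpha_{k-1}/\beta\}$ of [7], and safeguarded Barzilai–Borwein rules.

## Conclusions and future works

On convex finite sums, Prox-LISA has the last-iterate rate of the deterministic proximal gradient method. For tolerances $k^{-p}$, this is guaranteed for all such problems and parameter choices exactly when $p\ge1$.

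Our constant in Theorem 1 is doubly exponential in $d$ and depends on $N$. The theorem therefore does not decide whether the logarithms in the dimension-free bound of [13] are necessary. We do not claim that the logarithm in Theorem 3 iv) is optimal. For general expectations we obtain only the smaller improvement in Remark 2 below, and we leave the sample variance test in that setting open.

# Appendix

## 4 Proofs of theorems for Section 2

We first prove five lemmas. The letters $C,c$ denote positive nonrandom constants that may change from line to line. We write $\Delta_k=\Delta(x_k)$ and $\delta_k=\|x_{k+1}-x_k\|$.

An *$S$-step* from $x$ is a point $x^+=\operatorname{prox}_{\alpha R}(x-\alpha\nabla f_S(x))$ with $\alpha\in[a,b]$ that satisfies (2). Put $B_S(y,x)=f_S(y)-f_S(x)-\nabla f_S(x)^T(y-x)$. We use the standard inequality
$$\|\nabla f_S(y)-\nabla f_S(x)\|^2\le2LB_S(y,x),\tag{3}$$
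and the fact that $\|\nabla f_S(x)-\nabla f_{S'}(x)\|\le\sigma(x)$ for all $S,S'$. Parts a–c of the first lemma are standard; compare [3].

**Lemma 1.** *Let $x^+=x+s$ be an $S$-step and $z\in\operatorname{dom}R$.*

*a. $\|x^+-z\|^2\le\|x-z\|^2-2\alpha(P_S(x^+)-P_S(z))$.*

*b. $\|x^+-z\|^2\le\|x-z\|^2-2\alpha(P(x^+)-P(z))+bL\|s\|^2+2b\sigma(x)\|x^+-z\|$.*

*c. $\partial P_S(x^+)$ contains a vector of norm at most $(L+1/a)\|s\|$.*

*d. Let $w\in\partial P_S(y)$, $\varphi=P_S-P_S(y)-w^T(\cdot-y)$ and $c_0=\min\{a,1/(2+24bL)\}$. Then $\varphi\ge0$ and*
$$\|x^+-z\|^2+c_0\big(\|s\|^2+\varphi(x^+)\big)\le\|x-z\|^2+3b\varphi(z)+2b\|w\|\|x^+-z\|.$$

*Proof.* The inclusion $-s/\alpha-\nabla f_S(x)\in\partial R(x^+)$ gives c and
$$\|x^+-z\|^2\le\|x-z\|^2-\|s\|^2+2\alpha\big[\nabla f_S(x)^T(z-x^+)+R(z)-R(x^+)\big].\tag{4}$$
The bracket equals $P_S(z)-P_S(x^+)-B_S(z,x)+B_S(x^+,x)$. Condition (2) says $2\alpha B_S(x^+,x)\le\|s\|^2$, which proves a.

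For b, replace $\nabla f_S(x)$ by $\nabla F(x)$ in the bracket, at a cost of at most $\sigma(x)\|x^+-z\|$. Then use the same identity for $F$, whose Bregman terms are nonnegative and satisfy $B_{\{1,\dots,N\}}(x^+,x)\le L\|s\|^2/2$.

For d, convexity of $R$ gives $\varphi\ge B_S(\cdot,y)\ge0$. Let $A=\varphi(x^+)+\varphi(z)+B_S(z,x)$. Applying (3) along the chain $x^+,y,z,x$ gives $\|\nabla f_S(x^+)-\nabla f_S(x)\|^2\le6LA$. Hence
$$2\alpha B_S(x^+,x)\le2\alpha\sqrt{6LA}\,\|s\|\le\tfrac12\|s\|^2+12\alpha^2LA.$$
Combine this bound, with weight $t=1/(1+12bL)$, and (2), with weight $1-t$. The result is $2\alpha B_S(x^+,x)\le(1-t/2)\|s\|^2+\alpha A$. Substitution in (4) proves d. □

For $x^*\in X^*$, part d with $y=z=x^*$ and $w=\nabla f_S(x^*)-\nabla F(x^*)$ yields
$$\|x^+-x^*\|^2+c_0\|s\|^2\le\|x-x^*\|^2+2b\sigma_*\|x^+-x^*\|,\qquad\|x^+-x^*\|\le\|x-x^*\|+2b\sigma_*.\tag{5}$$

**Lemma 2.** *Suppose nonnegative numbers satisfy $t_{j+1}^2+\xi_j\le t_j^2+h_j+g_jt_{j+1}$ for $0\le j<n$. Then $\max_{j\le n}t_j^2$ and $\sum_j\xi_j$ are both at most $2(t_0^2+\sum_jh_j)+(\sum_jg_j)^2$.*

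*Proof.* Put $t=\max_jt_j$. By summation, both quantities are at most $t_0^2+\sum h_j+t\sum g_j$. Now use $t\sum g_j\le\frac12t^2+\frac12(\sum g_j)^2$. □

Fix $x^*\in X^*$. Put $B_i(x)=B_{\{i\}}(x,x^*)$ and $\bar R(x)=R(x)-R(x^*)+\nabla F(x^*)^T(x-x^*)$. These functions are nonnegative, and
$$\Delta=\frac1N\sum_iB_i+\bar R,\qquad B_i(x)\le2B_i(y)+L\|x-y\|^2.\tag{6}$$
The inequality follows from the smoothness of $B_i$ and $\|\nabla B_i\|^2\le2LB_i$.

**Lemma 3.** *a. $(\sigma(x)-\sigma(x^*))^2\le8LN\Delta(x)$. In particular, $\sigma$ is constant on $X^*$.*

*b. For every $\theta>0$ there is $H$ such that*
$$\operatorname{dist}(x,X^*)\le\theta\|x-x^*\|+H(1+\Delta(x))\quad\text{on }\operatorname{dom}R.\tag{7}$$
*If $X^*$ is bounded, this also holds with $\theta=0$.*

*Proof.* By (3) and (6), $\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2LN\Delta(x)$ for every $i$. This gives a.

If b fails, there are points $z_n$ violating (7) with $H=n$. Then $t_n=\|z_n-x^*\|\to\infty$ and $\Delta(z_n)/t_n\to0$. Along a subsequence, $(z_n-x^*)/t_n\to v$. By convexity and lower semicontinuity, $\Delta(x^*+tv)\le\liminf t\Delta(z_n)/t_n=0$ for every $t\ge0$. Thus $\operatorname{dist}(z_n,X^*)\le\|z_n-x^*-t_nv\|=o(t_n)$, a contradiction.

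For bounded $X^*$, take $\theta=1/2$ and use $\|x-x^*\|\le\operatorname{dist}(x,X^*)+\operatorname{diam}X^*$. □

**Lemma 4.** *If $p_1,\dots,p_n\in\mathbb R^d$ satisfy $\|p_l-p_i\|<\|p_j-p_i\|$ whenever $i<j<l$, then $n\le n_d:=2\cdot9^d+1$.*

*Proof.* Translate so that $p_n=0$. For $i<n$ write $p_i=\rho_ie_i$ with $\rho_i\ge0$ and $\|e_i\|=1$. Cover the unit sphere by at most $9^d$ balls of radius $1/4$.

If $i<j<n$ and $e_i,e_j$ lie in the same ball, then $e_i^Te_j\ge7/8$, so
$$\rho_i^2<\|p_j-p_i\|^2\le\rho_i^2+\rho_j^2-\tfrac74\rho_i\rho_j.$$
This implies $\rho_j>\frac74\rho_i$, and then $\|p_j-p_i\|\le\rho_j$. A third index $l$ in the same ball, with $j<l<n$, would satisfy
$$\tfrac74\rho_j<\rho_l\le\rho_i+\|p_l-p_i\|<\rho_i+\rho_j<\tfrac{11}7\rho_j,$$
which is impossible. Each ball therefore contains at most two of the $e_i$. □

The last lemma says that if the gradients nearly agree along one path, then the steps along every path are small. It uses the Moreau envelope $M_n(x)=\min_z\{\Delta(z)+\|x-z\|^2/(2n)\}$.

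**Lemma 5.** *Let $n\ge2$ and $x\in\operatorname{dom}R$. Suppose that $x=y_0,y_1,\dots,y_n$ are successive $S$-steps for one set $S$, and that $\sigma(y_j)\le\tau$ for all $j$. Then any successive steps $x=z_0,z_1,\dots,z_n$, with arbitrary sets, satisfy*
$$\sum_{j<n}\|z_{j+1}-z_j\|^2\le C_1\big(n(M_n(x)-M_{2n}(x))+n^2\tau^2\big),$$
*where $C_1$ depends only on $a,b,L$.*

*Proof.* All constants here depend only on $a,b,L$. Let $z=\operatorname{prox}_{nP}(x)$ and $r=\|x-z\|$. Using $z$ in the minimum that defines $M_{2n}(x)$ gives $r^2\le4n(M_n(x)-M_{2n}(x))$. It therefore suffices to bound the sum by $C(r+n\tau)^2$. Put $e_j=\|y_{j+1}-y_j\|$ and $\rho=\max_j\|y_j-z\|$.

We first bound $\rho$. Since $(x-z)/n\in\partial P(z)$, we have $P(y)-P(z)\ge-(r/n)\|y-z\|$. Lemmas 1b and 2 give
$$\rho^2\le C\Big((r+n\tau)^2+\sum_{j<n}e_j^2\Big).\tag{8}$$
Also $z=\operatorname{prox}_{\alpha R}(z-\alpha\nabla F(z)+\alpha(x-z)/n)$ for every $\alpha>0$. Nonexpansiveness of the proximal operator gives $e_0\le C(r+\tau)$.

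Lemma 1a, with comparison point $y_j$ at step $j$, gives
$$\sum_{j=l}^{n-1}e_j^2\le2b\big(P_S(y_l)-P_S(y_n)\big).\tag{9}$$
For $l=1$, the right side is at most $Ce_0\rho$ by Lemma 1c. Since $e_0\le2\rho$, we get $\sum_{j<n}e_j^2\le C(r+\tau)\rho$. By (8), $\rho\le C(r+n\tau)$.

Next we find a point that is nearly stationary for every set. Summing Lemma 1a with comparison point $y_n$ gives $2a\sum_{l=1}^n(P_S(y_l)-P_S(y_n))\le4\rho^2$. By (9), $\sum_{j<n}je_j^2\le C\rho^2$, so $e_j\le C\rho/n$ for some $j$. Let $y=y_{j+1}$. By Lemma 1c and $\sigma(y)\le\tau$, every $\partial P_{S'}(y)$ contains a vector of norm at most $C\rho/n+\tau$.

Apply Lemma 1d to the steps $z_j$, with this $y$ also as comparison point, and then apply Lemma 2. Since $\|x-y\|\le2\rho$, the sum is at most $C(\rho+n\tau)^2$. □

### Proof of Theorem 1

Constants in this proof depend only on $d,N,L,a,b$. Let $x^*$ be the solution nearest to $x_0$, and put $D=\|x_0-x^*\|$.

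*Basic inequalities.* Since $\sigma_*=0$, we have $0\in\partial P_S(x^*)$ and
$$\varphi_S:=P_S-P_S(x^*)=\frac1{|S|}\sum_{i\in S}B_i+\bar R\le N\Delta.$$
Put $q_k=\delta_k^2+\varphi_{S_k}(x_{k+1})$, and let $Q(I)=\sum_{k\in I}q_k$ for an interval $I$. Lemma 1d gives, on every sample path, for all $r\le t$ and $z\in\operatorname{dom}R$,
$$\|x_t-z\|^2+c_0Q([r,t))\le\|x_r-z\|^2+3bN(t-r)\Delta(z).\tag{10}$$
Taking $z=x^*$, and using (6) and $\bar R(x_k)\le q_{k-1}$, we obtain
$$Q([0,\infty))\le CD^2,\qquad\Delta_k\le CD^2\quad(k\ge1).\tag{11}$$

Let $h=\lceil N\log(2N)\rceil$. Call a block $I=[t,t+h)$ *complete* if every index belongs to some $S_k$ with $k\in I$. If $i\in S_k$, then $B_i(x_{k+1})\le Nq_k$. Moreover, $\|x_l-x_{k+1}\|^2\le hQ(I)$ for $k\in I$ and $t\le l\le t+h$. By (6), a complete block satisfies
$$\Delta_l\le C\big(q_{l-1}+Q(I)\big),\qquad t\le l\le t+h,\ l\ge1.\tag{12}$$

*Most windows contain many complete blocks.* Choose $i_k$ uniformly from the first set drawn at iteration $k$. Conditionally on the past, $i_k$ is uniform on $\{1,\dots,N\}$, so these variables are independent. The $i_k$ of a block cover all indices with probability at least $1-N(1-1/N)^h\ge1/2$. If they do, and no test fails in the block, it is complete. At most $N$ tests ever fail.

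By (11) it suffices to consider an index $K\ge4h$. Let $J$ be the largest integer with $2^{J+1}h\le K/2$. For $0\le j\le J$, split the window
$$W_j=[K-2^{j+1}h,\;K-2^jh)$$
into $2^j$ blocks. Call it *good* if at least a quarter of these blocks are complete.

By Hoeffding's inequality, at least $3/8$ of the blocks cover all indices, except with probability $e^{-2^j/32}$. When $2^j\ge8N$, this makes $W_j$ good. Thus, for every $j$, the window $W_j$ fails to be good with probability at most $Ce^{-2^j/32}$.

Let $j_*\in\{0,\dots,J+1\}$ be the least index such that $W_{j_*},\dots,W_J$ are all good, and put $\Lambda_K=2^{j_*}$. A union bound gives
$$\mathbb P\big(\Lambda_K>C(1+t)\big)\le e^{-t}.\tag{13}$$

*The gap grows by a bounded factor across good windows.* Suppose $j_*\le J$. For $j_*\le j\le J$, let $r_j$ be the right endpoint of a complete block of $W_j$ with least $Q$. By (12),
$$\lambda_j:=\Delta_{r_j}\le C2^{-j}Q(W_j).\tag{14}$$
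If $j>j_*$ and $K-2^{j-1}h\le t\le K$, then $[r_j,t)$ contains $W_{j-1}$. Hence (10) and (14) give a constant $A\ge2$ such that
$$\|x_t-z\|^2-\|x_{r_j}-z\|^2\le c\,2^j\big(A\Delta(z)-\lambda_{j-1}\big).\tag{15}$$
The choice $z=x_{r_j}$ shows that $\lambda_{j-1}\le A\lambda_j$. We claim that
$$\lambda_{j_*}\le A^{2n_d}\lambda_J.\tag{16}$$

Suppose not. Then $j_*<J$ and $\lambda_J>0$. For $i=0,\dots,n_d$, let $j_i$ be the largest $j\in(j_*,J]$ with $\lambda_{j-1}>A^{2i}\lambda_J$. By maximality, $\lambda_j\le A^{2i}\lambda_J$ for $j\ge j_i$. Hence $\lambda_j\le A^{2i+2}\lambda_J$ for $j\ge\max\{j_*,j_i-2\}$, and so $j_{i+1}\le j_i-2$.

Put $p_i=x_{r_{j_i}}$. For $i<i'<i''$ we may apply (15) with $j=j_{i'}$, $t=r_{j_{i''}}$ and $z=p_i$. Its right side is negative, because
$$A\Delta(p_i)\le A^{2i+1}\lambda_J<\lambda_{j_{i'}-1}.$$
The $n_d+1$ points $p_i$ then contradict Lemma 4. This proves (16).

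*Passing to the last iterate.* Let $r=r_{j_*}$. By (10) with $z=x_r$,
$$\|x_K-x_r\|^2+q_{K-1}\le C\Lambda_K\lambda_{j_*}.$$
By (6), $\Delta_K\le2\Delta_r+L\|x_K-x_r\|^2+q_{K-1}$. Since $2^J>K/(8h)$, (14) and (16) give $K\Delta_K\le C\Lambda_KQ(W_J)$.

If instead $j_*=J+1$, then $\Lambda_K\ge cK$ and we use (11). In both cases
$$K\Delta_K\le C\Lambda_K\,\omega_K,\qquad\omega_K:=Q([K/2,\infty))+D^2\mathbf 1_{\{j_*=J+1\}}\le CD^2.\tag{17}$$
The theorem follows from (13). The only property of the test that we used is that it fails at most $N$ times. □

### Proof of Theorem 2

Put $c_1=a/(1+bL/c_0)$, $\ell=\lceil bLC_1/c_1\rceil$, $m=2^\ell$ and
$$\tau_k=2N\max_{0\le j\le m}\sqrt{\varepsilon_{k+j}}.$$
Consider an iteration $k$ that starts with $n<N$. Call it *calm* if, given the past, the probability of a failed test in iterations $k,\dots,k+m$ is zero. Otherwise call it *exposed*.

*There are few exposed iterations.* Each possible draw has probability at least $2^{-N}$. At an exposed iteration, the conditional probability above is therefore at least $\pi=2^{-N(m+1)}$.

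Let $\nu_1$ be the first exposed iteration, and $\nu_{i+1}$ the first one after $\nu_i+m$. Let $G_i$ indicate a failure in $[\nu_i,\nu_i+m]$. Successive conditioning gives
$$\mathbb E\big[\mathbf 1_{\{\nu_t<\infty\}}2^{-G_1-\dots-G_t}\big]\le(1-\pi/2)^t.$$
Since $\sum_iG_i\le N$, we have $\mathbb P(\nu_t<\infty)\le2^N(1-\pi/2)^t$. The total number $E$ of exposed iterations thus satisfies
$$\mathbb P(E\ge t)\le Ce^{-ct}.\tag{18}$$
It remains to show that $T\ge K$ forces $E\ge c\sqrt K$, for all $K$ beyond a nonrandom threshold. Fix a path with $T\ge K$, so that every $k\le K$ is calm or exposed.

*Calm iterations.* Let $k$ be calm. Let $y_0=x_k,\dots,y_m$ be the continuation obtained by drawing one set repeatedly. Every set of the current size passes the test at every $y_j$, since otherwise a failure would have positive probability. A set containing a pair that realizes $\sigma(y_j)$ has $V_S(y_j)\ge\sigma(y_j)^2/(2N^2)$. Hence $\sigma(y_j)\le\tau_k$, and Lemma 5 applies at $x_k$ for every length between $2$ and $m$.

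Let $j_0\ge m$ be a nonrandom index, to be chosen below. Call $j$ *regular* if $j\ge j_0$ and $j-m,\dots,j$ are all calm. At most $I:=j_0+(m+1)E$ indices $j\le K$ are not regular. Put
$$\Gamma_t=\sum_{j<t,\ j\text{ calm}}\Delta_{j+1},\qquad\Sigma=\sum_{j<K}\tau_j.$$
Until (22), constants do not depend on $j_0$ or $K$.

Fix $t\le K$ and a length $\nu\in\{2,4,\dots,2^\ell\}$. Sum Lemma 5 over the windows $[k,k+\nu)$ with $1\le k<t$ and with $k-1,k$ calm. Each regular $j<t$ lies in $\nu$ of these windows, so
$$\sum_{j<t\text{ regular}}\delta_j^2\le C_1\sum_k\big(M_\nu(x_k)-M_{2\nu}(x_k)+m\tau_k^2\big).$$
Now average over the $\ell$ values of $\nu$. The envelopes telescope, $0\le M_\nu\le\Delta$, and $\tau_k$ is bounded. Therefore
$$bL\sum_{j<t\text{ regular}}\delta_j^2\le c_1\Gamma_t+C\Sigma.\tag{19}$$

*Distance estimates.* Let $Z$ be either $\{x^*\}$ or $X^*$. Put $u_j=\operatorname{dist}(x_j,Z)$ and $U=\max_{j\le K}u_j$. Apply (5) and Lemma 1b at the projection of $x_j$ onto $Z$:
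$$u_{j+1}^2+c_0\delta_j^2\le u_j^2+C(1+u_j)\qquad\text{for all }j,\tag{20a}$$
$$u_{j+1}^2+2a\Delta_{j+1}\le u_j^2+bL\delta_j^2+C\tau_j(1+u_j)\qquad\text{for calm }j.\tag{20b}$$
Add $bL/c_0$ times (20a) to (20b) and divide by $1+bL/c_0$. This gives
$$u_{j+1}^2+2c_1\Delta_{j+1}\le u_j^2+C(1+u_j)\qquad\text{for calm }j.\tag{20c}$$
Sum (20b) over the regular indices, (20c) over the other calm indices, and (20a) over the exposed ones. By (19), for all $t\le K$,
$$u_t^2+c_1\Gamma_t\le C\Big(\Sigma+I(1+U)+\sum_{j<t\text{ regular}}\tau_ju_j\Big).\tag{21}$$
For $Z=\{x^*\}$, this implies $\max_{j\le K}\|x_j-x^*\|\le C(\Sigma+I)$.

Now take $Z=X^*$ and a pair $\theta\in[0,1]$, $H$ satisfying (7). If $j$ is regular, then $j-1$ is calm. The last sum in (21) is therefore at most
$$C\theta\Sigma(\Sigma+I)+H\Sigma+H\Gamma_t\sup_{j\ge j_0}\tau_j.$$
Choose $j_0$, depending on $H$, so large that the final term contributes at most $c_1\Gamma_t/2$ to (21), and that $\tau_j\le\sigma_*/2$ for $j\ge j_0$. Use (21) at $t=K$ and at an index where $u_t=U$. Young's inequality absorbs $IU$ and gives
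$$\Gamma_K\le C\big((1+H)\Sigma+\theta\Sigma^2+I^2\big).$$

On the other hand, every regular $j$ has $\sigma(x_j)\le\sigma_*/2$. By Lemma 3a, $\Delta_j\ge\sigma_*^2/(32LN)$. Hence $\Gamma_K\ge c(K-I)$, and
$$K\le C\big((1+H)\Sigma+\theta\Sigma^2+I^2\big),\tag{22}$$
with $C$ independent of $\theta,H,j_0,K$.

We have $\Sigma=o(K)$ because $\varepsilon_k\to0$. Under Assumption 2(a), take $\theta=0$. Under Assumption 2(b), $\Sigma^2=\mathcal O(K)$, so Lemma 3b lets us fix $\theta>0$ with $C\theta\Sigma^2\le K/2$ for all $K$. In either case, (22) gives $I\ge c\sqrt K$ for large $K$, and hence $E\ge c\sqrt K$. Together with (18), this proves the theorem. □

### Proof of Theorem 3

*The case $\sigma_*=0$.* In (17), the event $\{j_*=J+1\}$ has probability at most $Ce^{-cK}$. By (11) and the Borel–Cantelli lemma, the bounded variables $\omega_K$ tend to zero a.s. By (13), every moment of $\Lambda_K$ is bounded uniformly in $K$, and $\Lambda_K=\mathcal O(\log K)$ a.s. Thus (17) gives iv). It also gives iii), since
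$$\mathbb E(K\Delta_K)^q\le C^q(\mathbb E\Lambda_K^{2q})^{1/2}(\mathbb E\,\omega_K^{2q})^{1/2}\to0.$$

The event that $i_k,\dots,i_{k+h-1}$ cover all indices is independent of $x_k$ and has probability at least $1/2$. By (11) and (12), for $k\ge1$,
$$\mathbb E\Delta_k\le C\,\mathbb E\,Q([k-1,k+h))+CD^2\,\mathbb P\big(\text{a test fails in }[k,k+h)\big).$$
The first terms are summable by (11), and the probabilities sum to at most $Nh$. This proves $\sum_k\mathbb E\Delta_k<\infty$.

*The case $\sigma_*>0$.* By (5), $\|x_k-x^*\|\le Ck$ for $k\ge1$. Since $\sigma(x)\le\sigma_*+2L\|x-x^*\|$, Lemma 1b gives $\Delta_k\le Ck^2$.

By Theorem 2, $T$ has finite moments of all orders. From iteration $T$ onward, Lemma 1a applies to $P$ itself. It shows that $\Delta_k$ is nonincreasing for $k\ge T$, and that $2a\sum_{k>T}\Delta_k\le\|x_T-x^*\|^2$. Consequently $k\Delta_k\to0$ a.s., and
$$\sup_kk\Delta_k+\sum_k\Delta_k\le C(1+T)^3.$$
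This proves iv) and $\sum_k\mathbb E\Delta_k<\infty$. Dominated convergence gives iii).

*Both cases.* Jensen's inequality completes ii). Almost surely, $\Delta_k\to0$ and, from some index on, $\|x_k-z\|$ is nonincreasing for every $z\in X^*$. The latter follows from (10) or from Lemma 1a. The sequence therefore has a limit point, which belongs to $X^*$ by lower semicontinuity. Taking this point as $z$ proves i). □

**Remark 2.** The rate $o(1/k)$ also holds for the abstract scheme of [7, 8], where $F$ may be a general expectation. Its descent condition implies $\mathbb E\Delta_{k+1}+c\,\mathbb E\delta_k^2\le\mathbb E\Delta_k+\mathbb E\eta_k$. Suppose $\sum_k(k+1)\mathbb E\eta_k<\infty$ and that the gradient errors satisfy $\sum_k(\mathbb E\|e_k\|^2)^{1/2}<\infty$. The proof of Lemma 1b does not use (2), and it applies with $\|e_k\|$ in place of $\sigma(x_k)$. Lemma 2 and Minkowski's inequality then give $\sum_k\mathbb E\Delta_k<\infty$. Hence $k\,\mathbb E\Delta_k\le C\sum_{j\ge k/2}(\mathbb E\Delta_j+j\,\mathbb E\eta_j)\to0$.

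### Proof of Theorem 4

*The problem.* Choose $\gamma\in(0,1)$ and an even $q\ge2$ such that $\kappa(1-\gamma)>p$, where $\kappa=(q-1)/(q-\gamma)<1$. Choose an integer $\ell$ so large that $\beta=1/(20\ell)$ satisfies $(2/3)^\ell\le\beta\le\gamma/(200q)$.

Let $\chi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. Let
$$\Psi(w,y)=(1+w^q+y^q)^{1/q}-y.$$
This function is convex, its gradient is bounded, and its Hessian has norm at most $(q-1)/\max\{1,|y|\}$. For $x=(v,w,y,u)$ define
$$f_1=f_2=-v+\tfrac12u^2,\qquad f_3=2v+3\chi\big(\Psi(w+u,y)-v\big)+\tfrac{15}2u^2.$$
Let $R$ be the indicator function of $\{w\ge0,\ v\le w^\gamma\}$. The $f_i$ are convex with Lipschitz gradients. Their mean is $F=\chi(\Psi(w+u,y)-v)+\frac{17}6u^2\ge0$, which vanishes at $(1,1,y,0)$ for large $y$. Thus Assumption 1 holds.

Call an iteration a *push* if $S=\{1,2\}$, and a *pull* if $S$ is one of the other two pairs. We shall see that the line search shortens most pulls and no pushes.

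*One step.* Put $\varrho=w^{q-\gamma}/y^{q-1}$ and $\omega=w^{\gamma-1}$, and consider
$$\Omega=\{y\ge y_0,\ w>0,\ v=w^\gamma,\ 2q\le\varrho\le4/\beta,\ |u|\le8\omega/\beta\}.$$
Below, $o(\cdot)$ refers to $y_0\to\infty$, uniformly on $\Omega$. On this set $w$ is of order $y^\kappa$. At $(w+u,y)$ we have
$$\Psi=\Big(\frac\varrho q+o(1)\Big)w^\gamma,\qquad G:=\tfrac32\partial_w\Psi=\big(\tfrac32\varrho+o(1)\big)\omega,\qquad-\partial_y\Psi=\Big(1-\frac1q+o(1)\Big)\frac{\varrho w^\gamma}y.$$
In particular, $\Psi-v\ge(1-o(1))w^\gamma$. Within a bounded distance of $\Omega$, the objective of a pull is therefore $-v+\frac32\Psi(w+u,y)+4u^2-\frac34$.

Let $\alpha\in\{1,\beta\}$ and $s=x^+-x$. The forward step sends $(v,w)$ to $(v+\alpha,w)$ on a push and to $(v+\alpha,w-\alpha G)$ on a pull. This point is infeasible. Its projection is within distance $2$ of $(v,w)$, so it satisfies $v^+=(w^+)^\gamma$. The normality condition says that the projection adds $(\alpha-s_v)\gamma(w^+)^{\gamma-1}$ to the second coordinate. It follows that $s_v=o(\omega)$ and
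$$\begin{array}{llll}\text{push:}&s_w=\alpha(\gamma+o(1))\omega,&s_y=0,&s_u=-\alpha u,\\[2pt]\text{pull:}&s_w=\alpha(\gamma-\frac32\varrho+o(1))\omega,&s_y=-\frac32\alpha\,\partial_y\Psi=o(\omega),&s_u=-\alpha(8u+G).\end{array}\tag{23}$$

A push accepts $\alpha=1$ and resets $u$ to zero. On a pull,
$$4s_u^2\le B_S(x^+,x)\le4s_u^2+o(\|s\|^2),$$
so $\alpha=\beta$ always satisfies (2). Acceptance of $\alpha=1$ requires
$$7(8u+G)^2\le s_v^2+s_w^2+s_y^2\le G^2.$$
In that case $|u|>G/16$ and $|u^+|\le G\le7\omega/\beta$. If $\alpha=\beta$, then $|u^+|\le(1-8\beta)|u|+\beta G\le(8/\beta-57)\omega$. Since $\omega^+/\omega=1+o(1)$, every step preserves the constraint on $u$ in $\Omega$.

Starting from $u=0$, at most $\ell$ pulls with steplength $\beta$ leave $|u|\le(1+o(1))\ell\beta G<G/16$. Thus, if initially $u=0$, a pull can accept $\alpha=1$ only when the preceding $\ell$ iterations were pulls. Call a pull with this property *late*.

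Put $W=w^{2-\gamma}/(2-\gamma)$ and $Y=y^{\kappa(2-\gamma)}$. The ratio $W/Y$ is an increasing continuous function of $\varrho$. Let $\lambda_-$ and $\lambda_+$ be its values at $\varrho=4q$ and $\varrho=2/\beta$. By (23), one step changes $Y$ by $\mathcal O(w^2/y^2)=o(1)$. Hence it changes $W-\lambda_\pm Y$ by
$$\gamma+o(1)\ \text{ on a push},\qquad\alpha\big(\gamma-\tfrac32\varrho\big)+o(1)\ \text{ on a pull}.\tag{24}$$
Also, each pull increases $y^2$ by at least $cw^\gamma\ge2$.

*A likely event.* Generate an infinite sequence of independent uniform pairs, and use it as long as no test fails. The push indicators are independent with mean $1/3$. The indicators of late pulls have mean at most $\beta$, and are independent within each residue class modulo $\ell+1$.

By Hoeffding's inequality, a sum of $n$ independent indicators deviates from its mean by more than $\xi n+\mu$ with probability at most $2e^{-8\xi\mu}$. Put $\mu_t=M\log(t+1)$, with $M$ large and independent of $y_0$. A union bound shows that, with probability at least $1-\eta$, every interval $[r,t)$ of length $n=t-r\ge1$ satisfies
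$$\frac n4-\mu_t\le\#\text{pushes}\le\frac n2+\mu_t,\qquad\#\text{late pulls}\le2\beta n+\mu_t.\tag{25}$$

*Induction.* Work on this event. Start from the point of $\Omega$ with $y=y_0$, $\varrho=4q$ and $u=0$. Suppose that $x_0,\dots,x_{t-1}\in\Omega$ and that no test has failed before iteration $t$. For $y_0$ large, independently of $t$,
$$y_t^2\ge y_0^2+t-2\mu_t\ge\tfrac12(y_0^2+t).\tag{26}$$

Let $[r,t)$ be the longest final interval, possibly empty, on which $\varrho\le4q$, and let $n=t-r$. At time $r$ we have $W-\lambda_-Y\ge-C$. By (24), (25) and $18q\beta<\gamma/10$, the change of this quantity over the interval is at least
$$\gamma(n/4-\mu_t)-6q\beta n-6q(2\beta n+\mu_t)-o(1)n\ge-C\mu_t.$$

Likewise, consider the longest final interval on which $\varrho\ge2/\beta$. At its start $W-\lambda_+Y\le C$. Each push in it adds at most $1$ and each pull subtracts at least $2$. By (25), the total change is at most $3\mu_t$. Therefore
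$$\lambda_--C\mu_t/Y_t\le W_t/Y_t\le\lambda_++C\mu_t/Y_t.$$
By (26), $\mu_t/Y_t\to0$ uniformly in $t$ as $y_0\to\infty$. Hence $2q\le\varrho_t\le4/\beta$, and $x_t\in\Omega$.

On $\Omega$ the three gradients have the same $v$-component, and their other components are $\mathcal O(\omega)$. For every pair $S$, and for $y_0$ large,
$$V_S(x_t)\le C\omega_t^2\le C(y_0^2+t)^{-\kappa(1-\gamma)}\le\varepsilon_t.$$
This estimate also covers $t=0$. The test passes, which closes the induction.

Finally, $y_t\to\infty$ by (26). Hence $w_t\to\infty$, and $P(x_t)\ge\frac12w_t^\gamma-\frac12\to\infty$. □

## References

[1] Atenas, F., Jofré, A., Pérez-Aros, P. and Torregrosa-Belén, D., A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka–Łojasiewicz condition, arXiv:2608.05460 (2026).

[2] Attia, A., Schliserman, M., Sherman, U. and Koren, T., Fast last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2507.11274 (2025).

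[3] Beck, A. and Teboulle, M., A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci., 2 (2009) 183–202.

[4] Beretta, G., Cesari, T., Colomboni, R. and Paudice, A., A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980 (2026).

[5] Bubba, T. A., Morotti, E., Porta, F., Ruggiero, V. and Trombini, I., A line-search-based stochastic gradient method for 3D computed tomography, arXiv:2605.12085 (2026).

[6] Byrd, R. H., Chin, G. M., Nocedal, J. and Wu, Y., Sample size selection in optimization methods for machine learning, Math. Program., 134 (2012) 127–155.

[7] Franchini, G., Porta, F., Ruggiero, V. and Trombini, I., A line search based proximal stochastic gradient algorithm with dynamical variance reduction, J. Sci. Comput., 94 (2023) 23.

[8] Franchini, G., Porta, F., Ruggiero, V. and Trombini, I., Correction to: A line search based proximal stochastic gradient algorithm with dynamical variance reduction, J. Sci. Comput., 96 (2023) 48.

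[9] Jastrzębski, B., A stochastic gradient method with self-piloted sample sizes, arXiv:2612.28818 (2026).

[10] Ji, Y. and Lan, G., Stochastic auto-conditioned fast gradient methods with optimal rates, arXiv:2604.06525 (2026).

[11] Krejić, N., Krklec Jerinkić, N., Martínez, Á. and Yousefi, M., A non-monotone trust-region method with noisy oracles and additional sampling, Comput. Optim. Appl., 89 (2024).

[12] Lee, C.-P. and Wright, S. J., First-order algorithms converge faster than O(1/k) on convex problems, Proceedings of the 36th International Conference on Machine Learning (2019).

[13] Schliserman, M. and Koren, T., Near-optimal last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2610.25469 (2026).

[14] Shamir, O. and Zhang, T., Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, Proceedings of the 30th International Conference on Machine Learning (2013).

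[15] Vaswani, S., Mishkin, A., Laradji, I., Schmidt, M., Gidel, G. and Lacoste-Julien, S., Painless stochastic gradient: interpolation, line-search, and convergence rates, Advances in Neural Information Processing Systems 32 (2019).

[16] Wang, Q., Shanbhag, U. V. and Xie, Y., A stochastic linesearch method (SLAM) for minimizing expectation residuals, arXiv:2512.14979 (2025).

[17] Xie, Y., Bollapragada, R., Byrd, R. and Nocedal, J., Constrained and composite optimization via adaptive sampling methods, arXiv:2012.15411 (2021).
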